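# Dispersion Instead of Flocking in the Cucker-Smale Mean-Field Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cucker-Smale mean-field game is a benchmark for solvers of McKean-Vlasov forward-backward equations. Its long-horizon behavior is explicit when the communication exponent $\beta$ is zero. The velocity variance then stays bounded, and positions spread diffusively.

We show that this behavior fails for every $\beta>0$, and that the critical exponent of the game is $1/3$. For $\beta<1/3$, every equilibrium has mean velocity variance at least $c\,h^{2\beta/(1-\beta)}$ on every time window of length $h\ge1$. Over a horizon $T$, agents separate faster than linearly, to distances of order $T^{1/(1-\beta)}$. Their cost in the center-of-mass frame is of order $T^{(1-3\beta)/(1-\beta)}$. These two-sided estimates hold for all equilibria when $\beta$ is small, and for all isotropic equilibria in dimension at least three when $\beta<1/3$. At $\beta=1/3$ the cost of the latter is of order $\log T$. For $\beta>1/3$, all equilibria have bounded cost and rescale to uncontrolled motion.

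**Keywords:** mean-field games, Cucker-Smale model, long-time behavior, dispersion, phase transition.

## 1 Introduction

In the Cucker-Smale model [5], agents align their velocities through the weight $w(z)=(1+|z|^2)^{-\beta}$, and they flock from any initial state if $\beta<1/2$. Nourian, Caines and Malhamé [10] replaced the alignment rule by an incentive to align, which leads to a mean-field game. Han, Hu and Long [8, Section 4.2] use a finite-horizon version to test their solver for equations with full distribution dependence. They solve the case $\beta=0$ explicitly and observe numerically, at horizon $T=1$, that the spread of velocities increases with $\beta$.

In this paper we ask how the spread depends on the horizon. A representative agent in $\mathbb R^n$ follows
$$dx_t=v_t\,dt,\qquad dv_t=u_t\,dt+\sigma\,dW_t,\qquad (x_0,v_0)\sim f_0 .$$
Given the population law $f=(f_t)$, she minimizes
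$$J(u;f)=\mathbb E\int_0^T\big(|u_t|^2+q|F(x_t,v_t;f_t)|^2\big)dt,\qquad F(x,v;f_t)=\int w(x-x')(v-v')\,f_t(dx',dv').$$
This is the game of [8] with scalar coefficient matrices. Noise prevents exact alignment, so by flocking we mean that the velocity variance is bounded uniformly in $T$, as it is for $\beta=0$.

The closest rigorous results concern existence on a fixed horizon. Carmona and Lacker [4] treat compact control sets, and Carmona and Delarue [3, Section 4.7.3] treat a bounded modification of the cost. Stationary flocking has been computed on a torus [11], and a spatially homogeneous game is studied in [7]. Related deterministic games have been analyzed through variational equilibria [12], large-discount limits [1], and ergodic limits with periodic positions [2]. We know of no earlier long-horizon result for the game above with $\beta>0$. Our contributions are as follows.

1. No equilibrium flocks when $\beta>0$. Theorem 3.1 identifies the scaling limit for $\beta>1/3$. Theorem 3.2 bounds the velocity variance from below on every time window for $\beta\le1/3$.
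2. For $\beta<1/3$ we find the exact orders of the cost, the distance between agents and their relative velocity (Theorem 3.8). This requires either small $\beta$ or isotropy with $n\ge3$. The isotropic case includes the positive exponents tested in [8].
3. We prove that equilibria exist without truncating the controls or the cost, and that isotropic data admit isotropic equilibria (Theorem 2.4).

A heuristic explains the exponents. In a population of diameter $L$, the weight is about $L^{-2\beta}$, and correcting the noise costs about $TL^{-2\beta}$. Agents therefore gain by moving apart. Doing so at speed $L/T$ costs $TL^{-4\beta}(L/T)^2$ in misalignment. The two terms balance at $L=T^{1/(1-\beta)}$, which reaches the uncontrolled scale $T^{3/2}$ at $\beta=1/3$. The proofs test the Nash inequality against explicit randomized deviations and need neither monotonicity nor uniqueness.

Section 2 sets up the game and proves existence. Section 3 contains the long-horizon analysis, Section 4 applies it to the benchmark of [8], and Section 5 states what remains open.

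**Notations.** We fix $n\ge2$, parameters $\beta,\sigma,q>0$, and a law $f_0$ with finite second moments. Constants $c,C>0$ depend only on these data, and $C_n$ depends only on $n$. We write $\|u\|^2=\mathbb E\int_0^T|u_t|^2dt$, $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. The pair $(x',v')$ is an independent copy of $(x,v)$. The letter $\zeta$ denotes a standard Gaussian vector, known at time zero and independent of everything else.

## 2 Equilibria of the Cucker-Smale Game

### 2.1 Formulation

We use the weak formulation.

**Definition 2.1.** A *strategy* $u$ consists of a filtered probability space, a Brownian motion $W$, an $\mathcal F_0$-measurable initial state with law $f_0$, and a progressively measurable control with $\|u\|<\infty$. Let $f^u_t$ be the law of $(x_t,v_t)$. The strategy is an *equilibrium* if $J(u;f^u)\le J(\tilde u;f^u)$ for every strategy $\tilde u$.

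A law on $\mathbb R^{2n}$ is *isotropic* if, after centering, it is invariant under $(x,v)\mapsto(Ox,Ov)$ for all orthogonal $O$. A strategy is isotropic if every $f^u_t$ is.

For a strategy $u$, put
$$F_t=F(x_t,v_t;f_t^u),\qquad \phi_t^2=\mathbb E|F_t|^2,\qquad \mathcal E=\int_0^T(\operatorname{Var}u_t+q\phi_t^2)\,dt .$$
Thus $\mathcal E=J(u;f^u)-\int_0^T|\mathbb Eu_t|^2dt$ is the cost in the center-of-mass frame. Subtracting the means from $(x,v,u)$, and centering $f_0$ accordingly, leaves $F_t$ unchanged. After this centering, an equilibrium satisfies
$$\mathcal E=J(u;f^u)\le J(\tilde u;f^u)\qquad\text{whenever }\mathbb E\tilde u_t\equiv0. \tag{2.1}$$
Indeed, add the original mean control to $\tilde u$ and use the Nash inequality in the original frame.

We often write $F(y,\xi;f_t^u)=\kappa(y)\xi-j(y)$, where
$$\kappa(y)=\mathbb E\,w(y-x_t),\qquad j(y)=\mathbb E[w(y-x_t)v_t].$$
Symmetry of $w$ gives, for $\psi$ of at most linear growth,
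$$2\,\mathbb E[F_t\cdot\psi(v_t)]=\mathbb E\big[w(x_t-x_t')(v_t-v_t')\cdot(\psi(v_t)-\psi(v_t'))\big]. \tag{2.2}$$

The next lemma shows that a random displacement weakens the interaction with any population. We apply it after bounding $|F|^2$ or $\kappa^2$ by Jensen's inequality.

**Lemma 2.2.** For $0<s\le9/5$, $\ell>0$ and $z\in\mathbb R^n$,
$$\mathbb E\big[(1+|\zeta|^2)|z+\ell\zeta|^{-s}\big]\le C_n(\ell+|z|)^{-s}.$$
Consequently, with $\beta_*=\min(\beta,2/5)$ and $\ell\ge0$,
$$\mathbb E\big[(1+|\zeta|^2)w(z+\ell\zeta)^2\big]\le C_n(1+\ell+|z|)^{-4\beta_*}. \tag{2.3}$$

*Proof.* By scaling, take $\ell=1$. The bound is clear on the event $|z+\zeta|\ge(1+|z|)/4$. On its complement, the Gaussian density times $1+|\zeta|^2$ is at most $C_n(1+|z|)^{-n}$. The integral of $|y|^{-s}$ over $|y|\le(1+|z|)/4$ is at most $C_n(1+|z|)^{n-s}$. This proves the first claim. The second follows from $w(y)^2\le\min(1,|y|^{-4\beta_*})$. ∎

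### 2.2 Existence

**Lemma 2.3.** There is $K<\infty$ such that every strategy $u$ satisfies
$$\inf_{\tilde u}J(\tilde u;f^u)\le K+\tfrac12\|u\|^2 .$$
If $\beta>1/3$, then $K$ does not depend on $T$.

*Proof.* We have $\mathbb E|v_t|^2\le C(1+t)(1+\|u\|^2)$. Take $\tilde u_t=A\zeta\mathbf 1_{t\le1}$ with $A\ge0$, and let $e(t)=\int_0^t\min(s,1)\,ds$. Then
$$\tilde v_t=v_0+\sigma W_t+A\dot e(t)\zeta,\qquad \tilde x_t=x_0+tv_0+\tfrac{\sigma t}2W_t+\sigma\sqrt{t^3/12}\,\hat\zeta_t+Ae(t)\zeta,$$
where $\hat\zeta_t$ is standard Gaussian and independent of $(x_0,v_0,W_t,\zeta)$. Apply (2.3) to whichever of $\zeta,\hat\zeta_t$ has the larger coefficient. This gives
$$\mathbb E|F(\tilde x_t,\tilde v_t;f^u_t)|^2\le C(1+A^2+\|u\|^2)\,\frac{1+t}{(1+t^{3/2}+Ae(t))^{4\beta_*}}. \tag{2.4}$$
By dominated convergence, the integral of the fraction over $[0,T]$ tends to zero as $A\to\infty$. If $\beta>1/3$, the same holds over $[0,\infty)$. Choose $A$ large. ∎

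Best responses have a standard Gibbs description. Let $P_0$ be the path law of the uncontrolled state, and let $\operatorname{Ent}$ denote relative entropy. We use two results of Föllmer [6], in the form of [9, Proposition 1 and Theorem 2], applied conditionally on the initial state:

- The path law $P$ of any strategy satisfies $2\sigma^2\operatorname{Ent}(P|P_0)\le\|u\|^2$.
- Every $P$ with initial law $f_0$ and finite entropy is the law of a strategy attaining equality.

For a flow $f$ with bounded second moments, define
$$\mathcal A^f=\frac q{2\sigma^2}\int_0^T|F(x_t,v_t;f_t)|^2dt,\qquad Z^f=\mathbb E_{P_0}[e^{-\mathcal A^f}\mid x_0,v_0],\qquad dP^f=\frac{e^{-\mathcal A^f}}{Z^f}\,dP_0 .$$
For $P$ with initial law $f_0$ we have
$$\operatorname{Ent}(P|P_0)+\mathbb E_P\mathcal A^f=\operatorname{Ent}(P|P^f)-\mathbb E\log Z^f .$$
Hence a best response to $f$ exists, every best response has law $P^f$, and its cost is $-2\sigma^2\mathbb E\log Z^f$.

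**Theorem 2.4.** An equilibrium exists for every $T$. If $f_0$ is isotropic, there is an isotropic equilibrium with $\mathbb Eu_t\equiv0$.

*Proof.* Let $\mathcal K$ be the set of path laws $P$ with initial law $f_0$ and $\sigma^2\operatorname{Ent}(P|P_0)\le K$. It is nonempty, convex and weakly compact. Send $P\in\mathcal K$, with marginal flow $f$, to $P^f$. Lemma 2.3 and Föllmer's results show that $P^f\in\mathcal K$.

Suppose $P_k\to P$ in $\mathcal K$. Second moments are uniformly bounded, so $F(x,v;f_t^k)\to F(x,v;f_t)$ pointwise, with a bound of the form $|v|+\text{const}$. Thus $\mathcal A^{f^k}$ and $Z^{f^k}$ converge pointwise, and $P^{f^k}\to P^f$ by Scheffé's lemma. The Schauder-Tychonoff theorem gives a fixed point, which is the law of an equilibrium.

For isotropic $f_0$, center $f_0$ and restrict to the rotation-invariant laws in $\mathcal K$. They form a nonempty closed convex set preserved by the map. ∎

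## 3 Long-Horizon Analysis

### 3.1 Fast Decay: Asymptotically Free Motion

**Theorem 3.1.** Let $\beta>1/3$. Every equilibrium satisfies $J(u;f^u)\le C$. For any choice of equilibria as $T\to\infty$,
$$\big(T^{-3/2}x_{Ts},\,T^{-1/2}v_{Ts}\big)_{s\in[0,1]}\ \Longrightarrow\ \Big(\sigma\int_0^sW_r\,dr,\ \sigma W_s\Big)_{s\in[0,1]}$$
in law on $C([0,1];\mathbb R^{2n})$.

*Proof.* Lemma 2.3 gives $J(u;f^u)\le2K$. The equilibrium law is $P=P^f$ with $f=f^u$. Let $\mathcal A_r$ be the part of $\mathcal A^f$ accumulated up to time $r\ge1$. Estimate (2.4) with $A=0$ gives
$$\mathbb E_{P_0}(\mathcal A^f-\mathcal A_r)\le Cr^{2-6\beta_*}.$$
Since $\mathbb E(-\log Z^f)\le C$, the event $G=\{Z^f\ge e^{-M}\}$ has probability at least $1-C/M$. The measure $dQ=\mathbf 1_Ge^{-\mathcal A_r}(Z^f)^{-1}dP_0$ therefore satisfies
$$\|P-Q\|_{\rm TV}\le C/M+Ce^Mr^{2-6\beta_*}.$$

The density of $Q$ depends only on the path up to time $r$. Choosing first $M$ and then $r$ large thus makes the law of $(v_{r+t}-v_r)_{0\le t\le T-r}$ under $P$ arbitrarily close in total variation to that of $\sigma W$, uniformly in $T$. For fixed $r$, the quantity $\mathbb E\sup_{t\le r}|v_t|^2$ is bounded uniformly in $T$. The rescaled velocities therefore converge, and the positions converge by integration. ∎

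### 3.2 Slow Decay: Absence of Flocking

For the rest of Section 3 we assume $0<\beta\le1/3$ and $T\ge1$, and we work in the centered frame. Set
$$a=\frac1{1-\beta},\qquad b=\frac\beta{1-\beta},\qquad \lambda(t)=(1+t)^{-2b},\qquad \Gamma(T)=\int_0^T\lambda(t)\,dt .$$
Note that $b=a-1=\beta a\le1/2$. Also $\Gamma(T)\asymp T^{(1-3\beta)/(1-\beta)}$ for $\beta<1/3$, and $\Gamma(T)=\log(1+T)$ for $\beta=1/3$.

**Theorem 3.2.** For every equilibrium and every interval $I\subset[0,T]$ of length $h\ge1$,
$$\frac1h\int_I\operatorname{Var}v_t\,dt\ \ge\ \frac{c\,h}{\Gamma(h)},$$
where $c$ does not depend on $f_0$.

*Proof.* Relabel time so that $I=[0,h]$. Put
$$V_t^2=\mathbb E|v_t|^2,\qquad \bar V^2=\frac1h\int_IV_t^2\,dt,\qquad \lambda_h=\lambda(h),\qquad \mu=\frac{\Gamma(h)}h,\qquad B=\lambda_h^{-1}+\bar V^2 .$$
Then $1/(2h)\le\lambda_h\le\mu$. We first prove an estimate of Caccioppoli type, using a deviation that agrees with the equilibrium outside $I$.

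*Step 1. The deviation.* Let $\ell_0(r)=r^2(1+r)^{a-2}$ for $r>0$, and $\ell_0(r)=0$ otherwise. Let $d(t)=t(h-t)/h$. For a parameter $s\in[0,h/8]$, set $\ell(t)=\ell_0(d(t)-s)$. Where $r=d(t)-s>0$, differentiation gives
$$(1+\ell)^{-2\beta}\le C\lambda(r),\qquad \dot\ell^2\le C/\lambda(r),\qquad \ddot\ell^2\le C\lambda(r). \tag{3.1}$$

Let $\chi(t)=\chi_0(t/h)^4$, where $\chi_0$ is a smooth $[0,1]$-valued function supported in $[1/4,3/4]$ and equal to one on $[1/3,2/3]$. Then $h|\dot\chi|+h^2|\ddot\chi|\le C\sqrt\chi$. On the support of $\chi$ we have $d-s\ge h/16$. Define
$$d\eta=-\lambda_h\eta\,dt+\sigma\,dW,\quad\eta_0=0,\qquad z_t=\int_0^t(\eta_r-v_r)\,dr,\qquad \tilde x=x+\chi z+\ell\zeta .$$
The noise cancels in $\dot z$. Thus $\tilde x$ comes from the centered control
$$\tilde u=(1-\chi)u+R+\ddot\ell\zeta,\qquad R=-\chi\lambda_h\eta+2\dot\chi\dot z+\ddot\chi z .$$

*Step 2. Its cost.* We have $\mathbb E|\eta_t|^2\le C/\lambda_h$, $\int_I\mathbb E|\dot z|^2\le ChB$ and $\mathbb E|z_t|^2\le Ch^2B$. Convexity gives $|(1-\chi)u+R|^2\le(1-\chi)|u|^2+|R|^2/\chi$ where $\chi>0$, and $R=0$ elsewhere. Hence
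$$\int_I\mathbb E|\tilde u|^2\le\int_I(1-\chi)\mathbb E|u|^2+Ch\lambda_h^2B+C\int_{d>s}\lambda(d-s)\,dt .$$

Write $\tilde F_t=F(\tilde x_t,\tilde v_t;f^u_t)$. By (2.3) and (3.1),
$$\int_{\chi>0}\mathbb E|\tilde F_t|^2\le C\lambda_h^2\int_I\big(\mathbb E|v+\dot\chi z+\chi\dot z|^2+\dot\ell^2+V_t^2\big)\le Ch\lambda_h^2B .$$
Where $\chi=0$ and $r=d-s>0$, we use
$$(1+\ell+|x-x'|)^{-4\beta}\le C\lambda(r)\min\{w(x-x'),\lambda(r)\}.$$
Together with (2.3), and then (2.2) with $\psi(v)=v$, this gives
$$\mathbb E|\tilde F_t|^2\le C\lambda(r)\big(1+\mathbb E[w(x-x')|v-v'|^2]\big)\le C\lambda(r)(1+\phi_tV_t).$$
Where $d\le s$, nothing has changed. Therefore (2.1) yields
$$\int_I\chi\,\mathbb E|u|^2+q\int_{d>s}\phi_t^2\le Ch\lambda_h^2B+C\int_{d>s}\lambda(d-s)(1+\phi_tV_t)\,dt .$$

*Step 3. Averaging over $s$.* Integrate against the density $2s/s_0^2$ on $[0,s_0]$, where $s_0=h/8$. Put $\omega=\min(1,d/s_0)$. The average of $\mathbf 1_{d>s}$ is $\omega^2$, and the average of $\mathbf 1_{d>s}\lambda(d-s)$ is at most $16\mu\omega$. So
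$$\int_I\chi\,\mathbb E|u|^2+q\int_I\omega^2\phi_t^2\le Ch(\mu+\mu^2\bar V^2)+C\mu\int_I\omega\phi_tV_t .$$
By Young's inequality,
$$\int_I\chi\,\mathbb E|u|^2\le Ch(\mu+\mu^2\bar V^2). \tag{3.2}$$

*Step 4. The effect of the noise.* Itô's formula gives $\frac d{dt}V_t^2=2\mathbb E[u_t\cdot v_t]+n\sigma^2$. Multiply by $\chi/h$, integrate by parts, and apply the Cauchy-Schwarz inequality and (3.2). With $X=\mu\bar V^2$, this gives
$$n\sigma^2/3\le CX+C\sqrt{X+X^2}.$$
Hence $X\ge c$. No constant in this proof involves $f_0$. ∎

### 3.3 Upper Bounds on the Cost

For matching upper bounds, we must exclude equilibria in which agents move fast only because the others do.

**Assumption 3.3.** One of the following holds:

- (a) $\beta\le\beta_0$, where $\beta_0=\beta_0(n)\in(0,1/8]$ is fixed in the proof of Theorem 3.6.
- (b) $n\ge3$, $\beta\le1/3$, and the equilibrium is isotropic.

It is enough to find a comparison path that saves a fixed fraction of the cost.

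**Lemma 3.4.** Let $u$ be an equilibrium. Suppose a centered adapted process $y$ satisfies $d\dot y=\alpha\,dt+\sigma\,d\tilde W$ for a Brownian motion $\tilde W$, with $\mathbb E|y_0|^2+\mathbb E|\dot y_0|^2\le C$. Suppose also that, for almost every $t$,
$$\mathbb E|\alpha_t|^2\le\tfrac16\mathbb E|u_t|^2+C\lambda(t),\qquad \mathbb E|F(y_t,\dot y_t;f_t^u)|^2\le0.995\,\phi_t^2+C\lambda(t). \tag{3.3}$$
Then $\mathcal E\le C\,\Gamma(T)$.

*Proof.* Let $t_0=\min(1,1/(4\sqrt q))$. Take a smooth $\chi$ equal to one near zero and vanishing for $t\ge t_0$. With an independent $(\xi_1,\xi_2)\sim f_0$, set
$$\tilde x_t=y_t+\chi(t)\big(\xi_1-y_0+t(\xi_2-\dot y_0)\big).$$
This defines a centered strategy with $\|\tilde u\|^2\le2\|\alpha\|^2+C$. For $t\le t_0$, since $w\le1$,
$$\mathbb E|F(\tilde x_t,\tilde v_t;f_t^u)|^2\le2\mathbb E|\tilde v_t|^2+2\mathbb E|v_t|^2\le4t_0(\|\alpha\|^2+\|u\|^2)+C .$$
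Now (2.1) and (3.3) give
$$\mathcal E\le\tfrac94\|\alpha\|^2+\tfrac14\|u\|^2+0.995\,q\int_0^T\phi_t^2\,dt+C\Gamma(T)\le0.995\,\mathcal E+C\Gamma(T).\qquad∎$$

In case (b), the saving comes from following a copy of the equilibrium path shrunk by a factor of ten. The next lemma, proved by a Schur test, makes this precise.

**Lemma 3.5.** Let $n\ge3$, $\beta\le1/3$ and $\theta=1/10$. Let $(x,v)$ have a centered isotropic law $f$ with $\mathbb E|v|^2<\infty$. Let $g$ be an independent random vector such that
$$\sup_{z\ne0}\ \mathbb E\max\Big(1,\frac{|z|}{|z+g|}\Big)^{4\beta}\le1.001. \tag{3.4}$$
Then $\mathbb E|F(\theta x+g,\theta v;f)|^2\le0.99\,\mathbb E|F(x,v;f)|^2$.

*Proof.* Let $\gamma$ be the first coordinate of a uniform point on the unit sphere. For $k=0,1$, define the symmetric kernels
$$w_k(r,s)=\mathbb E\big[\gamma^k(1+r^2+s^2-2rs\gamma)^{-\beta}\big].$$

*Step 1. Kernel estimates.* Since $2\beta\le n-2$, the function $(\varepsilon^2+|\cdot|^2)^{-\beta}$ is superharmonic for every $\varepsilon>0$. Its spherical means decrease with the radius, so $w_0(r,s)$ decreases in $r$. On the other hand, $r^{2\beta}w_0(r,s)$ is the mean of $(r^{-2}+|e_1-\cdot|^2)^{-\beta}$ over the sphere of radius $s/r$, so it increases in $r$. Thus
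$$w_0(\tilde r,s)\le\max(1,r/\tilde r)^{2\beta}w_0(r,s). \tag{3.5}$$
Jensen's inequality gives $w_0(r,s)\ge(1+r^2+s^2)^{-\beta}$. Consequently
$$w_0(\tilde r,s)\le w_0(0,s)\le2^\beta w_0(r,s)\qquad\text{if }r\le s. \tag{3.6}$$

Put $z=2rs/(1+r^2+s^2)$, and expand $\mathbb E(1-z\gamma)^{-\beta}=\sum_kA_kz^{2k}$, where $A_k>0$. The identity $\mathbb E\gamma^{2k+2}=\frac{2k+1}{n+2k}\mathbb E\gamma^{2k}$ gives
$$\mathbb E[\gamma(1-z\gamma)^{-\beta}]=z\sum_k\frac{\beta+2k}{n+2k}A_kz^{2k}.$$
The fractions increase with $k$, so $w_1/(zw_0)$ is an increasing function of $z$. Since $(1-\gamma)/2$ has the Beta$(\frac{n-1}2,\frac{n-1}2)$ law, its limit at $z=1$ is $\beta/(n-1-\beta)\le1/5$. Hence
$$0\le w_1\le\tfrac z5w_0\le\tfrac15w_0. \tag{3.7}$$

*Step 2. A bound on $j$.* Let $\rho$ be the law of $|x|$. Averaging over rotations shows that $\kappa$ is radial and that, for $|y|=r$,
$$\kappa(r)=\int w_0(r,s)\rho(ds),\qquad |j(y)|\le\mathbb E\big[w_1(r,|x|)\,|v|\big].$$
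By (3.5), $\kappa(r)/\kappa(s)\le\max(1,s/r)^{2/3}$. Moreover
$$z\max(1,s/r)^{2/3}\le\sup_{t\ge1}\frac{2t^{5/3}}{1+t^2}=\frac{5^{5/6}}3<1.275 .$$
With (3.7), this gives $\int w_1(r,s)\kappa(s)^{-1}\rho(ds)\le0.255$. Put $G=\kappa(x)|v|$. The Cauchy-Schwarz inequality and (3.7) then give
$$|j(y)|^2\le0.051\,\mathbb E\Big[G^2\,\frac{w_0(|y|,|x|)}{\kappa(x)}\Big]. \tag{3.8}$$
Integrating in $y$ against the law of $x$, we get $\mathbb E|j(x)|^2\le0.051\,\mathbb EG^2$. Therefore
$$\mathbb E|F(x,v;f)|^2\ge(1-\sqrt{0.051})^2\,\mathbb EG^2\ge0.599\,\mathbb EG^2. \tag{3.9}$$

*Step 3. The shrunken state.* By (3.4) and (3.5),
$$\mathbb E|\kappa(\theta x+g)\theta v|^2\le1.001\,\theta^2\,\mathbb E[\kappa(\theta x)^2|v|^2]\le1.001\,\theta^{2-2\beta}\,\mathbb E\Big[G^2\frac{\kappa(\theta x)}{\kappa(x)}\Big].$$
By (3.8), (3.5) and (3.4),
$$\mathbb E|j(\theta x+g)|^2\le1.001\cdot0.051\,\mathbb E\Big[\frac{G^2}{\kappa(x)}\int w_0(\theta r,|x|)\rho(dr)\Big].$$
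It follows that
$$\mathbb E|F(\theta x+g,\theta v;f)|^2\le1.001\,\mathbb EG^2\,\sup_{r,s}\frac{2\theta^{2-2\beta}w_0(r,\theta s)+0.102\,w_0(\theta r,s)}{w_0(r,s)}.$$
We bound the quotient by (3.5) and (3.6).

- If $r\le s$, it is at most $2\cdot10^{-2/3}+0.102\cdot2^{1/3}<0.560$.
- If $r\ge s$, it is at most $2\cdot10^{-4/3}\cdot2^{1/3}+0.102\cdot10^{2/3}<0.591$.

Since $1.001\cdot0.591<0.99\cdot0.599$, the lemma follows from (3.9). ∎

**Theorem 3.6.** Every equilibrium satisfying Assumption 3.3 has $\mathcal E\le C\,\Gamma(T)$.

*Proof.* We verify (3.3). With an independent Brownian motion $\hat W$, let
$$d\eta=-\lambda(t)\eta\,dt+\sigma\,d\hat W,\qquad\eta_0=0,\qquad Y_t=\int_0^t\eta_r\,dr .$$
Since $\lambda$ decreases, each coordinate of $\eta_t$ has variance at most $\sigma^2/(2\lambda(t))$. Thus $Y_t$ is centered Gaussian with covariance $s_t^2I_n$, where
$$s_t\le\sigma\int_0^t\lambda^{-1/2}\le\sigma(1+t)^a .$$

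*Case (b).* Let $U$ be independent and uniform on $[0,1]$, and let $N$ be a large constant. Set
$$y_t=\theta x_t+g_t,\qquad g_t=\sqrt{1-\theta^2}\,Y_t+(1+t)^ae^{NU}\zeta .$$
The noise of $y$ is the Brownian motion $\theta W+\sqrt{1-\theta^2}\,\hat W$. This way of combining two controlled motions also appears in [9, Section 3.3]. By independence and $b\le1/2$,
$$\mathbb E|\alpha_t|^2\le\theta^2\mathbb E|u_t|^2+C\lambda(t).$$

To check (3.4), put $\Psi(r)=\mathbb E\max(1,|e_1+r\zeta|^{-1})^{4\beta}$. Lemma 2.2 with $s=9/5$ shows that the variables under this expectation are uniformly integrable. So $\Psi$ is bounded and tends to one as $r\to0$ and as $r\to\infty$.

The vector $g_t$ has the law of $\varrho_t\zeta$, where $\varrho_t$ is a function of $U$ and
$$|\log\varrho_t-a\log(1+t)-NU|\le\log(1+\sigma).$$
The probability that $\log(\varrho_t/|z|)$ lies in a given bounded interval is therefore $O(1/N)$, uniformly in $t$ and $z$. The expectation in (3.4) equals $\mathbb E\Psi(\varrho_t/|z|)$. Hence (3.4) holds for all $t$ once $N$ is large, and we fix such an $N$.

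Finally,
$$F(y_t,\dot y_t;f_t^u)=F(\theta x_t+g_t,\theta v_t;f_t^u)+\kappa(y_t)\dot g_t .$$
By (2.3), $\mathbb E|\kappa(y_t)\dot g_t|^2\le C\lambda(t)^2(\mathbb E|\eta_t|^2+(1+t)^{2b})\le C\lambda(t)$. Lemma 3.5 and Young's inequality give (3.3).

*Case (a).* Assume $\beta\le1/8$, and define
$$S(t)=\mathbb E\big(|v_t|^2+\sigma^2/\lambda(t)\big)^{1/2},\qquad L(t)=1+\mathbb E|x_0|+\int_0^tS,\qquad y_t=Y_t+\beta L(t)\zeta .$$
Then $L\ge1+\mathbb E|x_t|$, $L\ge s_t$ and $L^{-2\beta}\le C\lambda$. Itô's formula gives $|\dot S|\le\mathbb E|u_t|+C\lambda^{1/2}$, so
$$\mathbb E|\alpha_t|^2\le2n\beta^2\,\mathbb E|u_t|^2+C\lambda(t).$$

Fix $t$ and drop it from the notation. Put $\Omega=1+|x|/L$, so that $\mathbb E\Omega\le2$ and $\langle x-x'\rangle\le L\Omega\Omega'$. We claim that
$$M:=\mathbb E[|v|\Omega^{1/8}]\le C_nL^{2\beta}\phi. \tag{3.10}$$
Take $\psi(v)=v|v|^{-1/2}$, whose Jacobian is at least $\frac12|v|^{-1/2}I_n$. With $\Sigma=|v|+|v'|$, identity (2.2) gives
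$$\mathbb E\big[w(x-x')|v-v'|^2\Sigma^{-1/2}\big]\le4\phi M^{1/2}.$$
Use $\mathbb Ev'=0$, and then Hölder's inequality with exponents $2,4,4$:
$$M\le\mathbb E[|v-v'|\Omega^{1/8}]\le(4\phi M^{1/2})^{1/2}(2M)^{1/4}\big(\mathbb E[w(x-x')^{-2}\Omega^{1/2}]\big)^{1/4}.$$
The last expectation is at most $4L^{4\beta}$, because $4\beta\le1/2$. This proves (3.10).

Since $S\le M+\sigma\lambda^{-1/2}$ and $\beta^{-4\beta}\le e^{4/e}$, estimates (2.3) and (3.10) give
$$\mathbb E|\kappa(y)\dot y|^2\le C_n(\beta L)^{-4\beta}(\mathbb E|\eta|^2+\beta^2S^2)\le C_n\beta^2\phi^2+C\lambda .$$

It remains to bound $j(y)$. Since $\mathbb Ev=0$, we may replace $w$ by $w-L^{-2\beta}$ in the definition of $j$. For fixed $x$, let $r=\langle y-x\rangle/L$. Then
$$|r^{-2\beta}-1|\le16\beta(r^{1/8}+r^{-1/2}).$$
The vector $y$ is an isotropic centered Gaussian with coordinate standard deviation between $\beta L$ and $2L$. Thus $\mathbb Er^{1/4}\le C_n\Omega^{1/4}$, and Lemma 2.2 gives $\mathbb Er^{-1}\le C_n/\beta$. By Minkowski's inequality and (3.10),
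$$(\mathbb E|j(y)|^2)^{1/2}\le C_n\beta^{1/2}L^{-2\beta}M\le C_n\beta^{1/2}\phi .$$
Altogether, $\mathbb E|F(y,\dot y;f^u_t)|^2\le C_n\beta\phi^2+C\lambda$. Hence (3.3) holds when $\beta\le\beta_0(n)$, for a sufficiently small $\beta_0(n)$. ∎

### 3.4 Sharp Dispersion Rates

The remaining estimates apply to any centered strategy, whether or not it is an equilibrium. Let $m_t$ be the coordinatewise lower median of $v_t$, and let $z_t$ be the first coordinate of $v_t-v_t'$. Put
$$p=1-2\beta,\qquad \Lambda_t=1+|x_0|+\int_0^t|v_s-m_s|\,ds,\qquad H(t)=1+\int_0^t(\mathbb E|u_s|+\mathbb E|F_s|)\,ds .$$
Note that $\langle x_t-x_t'\rangle\le\Lambda_t+\Lambda_t'$.

**Lemma 3.7.** For $0<t\le T$ we have $\mathbb E\Lambda_t^p\le CH(t)$. If $\tau$ is independent and uniform on $[0,t]$, then for all $r>0$,
$$\mathbb P(|v_\tau-m_\tau|>r)\le\frac{CH(t)}{(rt)^p},\qquad \mathbb P(|z_\tau|\le r)\le\frac{Cr(\sqrt t+H(t))}t. \tag{3.11}$$

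*Proof.* Choose $R$ with $\mathbb P(\Lambda_t\le R)\ge3/4$ and $\mathbb P(\Lambda_t\ge R)\ge1/4$. Fix $s\le t$, and let $\xi$ be a coordinate of $v_s-m_s$. We have
$$(\xi-\xi')(\operatorname{sgn}\xi-\operatorname{sgn}\xi')\ge|\xi|\mathbf 1_{\xi\xi'\le0}.$$
Given the unprimed path, the event $\{\xi\xi'\le0,\ \Lambda_s'\le R\}$ has probability at least $1/4$. Applying (2.2) to each coordinate therefore gives
$$\mathbb E\big[|v_s-m_s|(R+\Lambda_s)^{-2\beta}\big]\le C\,\mathbb E|F_s| .$$
Integrating in $s$, we obtain $\mathbb E(R+\Lambda_t)^p\le R^p+CH(t)$. The left side is at least $R^p+\frac14(2^p-1)R^p$. Hence $R^p\le CH(t)$, and so $\mathbb E\Lambda_t^p\le CH(t)$.

The first probability in (3.11) is at most $\mathbb E\min(1,\Lambda_t/(rt))\le(rt)^{-p}\mathbb E\Lambda_t^p$.

The second bound is a standard occupation estimate. Take a smooth convex $g$ with $g''\ge\mathbf 1_{[-r,r]}$ and $|g'|\le2r$. Itô's formula gives
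$$\sigma^2\int_0^t\mathbb P(|z_s|\le r)\,ds\le2r\Big(\mathbb E|z_t-z_0|+2\int_0^t\mathbb E|u_s|\,ds\Big)\le Cr(\sqrt t+H(t)).\qquad∎$$

We can now prove the main result.

**Theorem 3.8.** Consider any equilibrium satisfying Assumption 3.3.

(i) For all sufficiently large $T$, $\ c\,\Gamma(T)\le\mathcal E\le C\,\Gamma(T)$.

(ii) Suppose $\beta<1/3$, and let $\tau$ be independent and uniform on $[0,T]$. For every $\varepsilon>0$ there is $M$ such that, for all sufficiently large $T$, with probability at least $1-\varepsilon$,
$$\frac1M\le\frac{|x_\tau-x_\tau'|}{T^{1/(1-\beta)}}\le M,\qquad \frac1M\le\frac{|v_\tau-v_\tau'|}{T^{\beta/(1-\beta)}}\le M .$$

The constants and the thresholds for $T$ do not depend on the equilibrium. The lower bound in (i) holds for every strategy and every $\beta\le1/3$.

*Proof.* (i) The upper bound is Theorem 3.6. For the lower bound, let $1\le t\le T$. Choose $r=CH(t)^{1/p}/t$ so that the first probability in (3.11) is at most $1/4$. Then $\mathbb P(|z_\tau|\le2r)\ge1/2$, and the second bound gives
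$$t^2\le CH(t)^{1/p}(\sqrt t+H(t)).$$
Since $p\ge1/3$,
$$H(t)\ge c\min\big(t^{3p/2},t^{2p/(1+p)}\big)=c\,t^{1-b}.$$
So there is $t_1\ge1$, depending only on the data, such that $H(t)-1\ge ct^{1-b}$ for $t\ge t_1$. By Hardy's inequality, for $T\ge2t_1$,
$$c\,\Gamma(T)\le\int_0^T\frac{(H(t)-1)^2}{t^2}dt\le4\int_0^T\dot H(t)^2dt\le C\mathcal E .$$

(ii) By (i), $H(T)\le1+C\sqrt{T\mathcal E}\le CT^{1-b}$, and $1-b=pa$. Lemma 3.7 gives, for $A,\delta>0$,
$$\mathbb P(|x_\tau-x_\tau'|>AT^a)+\mathbb P(|v_\tau-m_\tau|>AT^b)\le CA^{-p},\qquad \mathbb P(|z_\tau|\le\delta T^b)\le C\delta .$$
Only the lower bound on the distance remains.

Let $D$ be the event that $|v_\tau-m_\tau|$ and $|v_\tau'-m_\tau|$ are both at most $AT^b$. Apply (2.2) to the first coordinate of $v-m$, truncated at $\pm AT^b$, and average in time:
$$\mathbb E[w(x_\tau-x_\tau')z_\tau^2\mathbf 1_D]\le2AT^bH(T)/T\le CA .$$
If $|x_\tau-x_\tau'|\le T^a/M$ and $|z_\tau|>\delta T^b$, then $w(x_\tau-x_\tau')z_\tau^2\ge\delta^2(T^{-a}+M^{-1})^{-2\beta}$. Hence
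$$\mathbb P(|x_\tau-x_\tau'|\le T^a/M)\le C\delta+CA^{-p}+CA\delta^{-2}(T^{-a}+M^{-1})^{2\beta}.$$
Choose first $\delta$ small and $A$ large, and then $M$ and $T$ large. ∎

For $n\ge3$, the isotropic equilibria of Theorem 2.4 have $J=\mathcal E\asymp\Gamma(T)$. Since the lower bound holds for every strategy, a planner prescribing a common strategy could save at most a constant factor. The proof of (ii) uses only $\mathcal E\le C\Gamma(T)$, so any common strategy that costs no more than these equilibria disperses at the same rates.

## 4 The Benchmark Example

The experiment in [8, Section 4.2.2] corresponds to $n=3$, $q=2$, $\sigma=0.1$ and an isotropic Gaussian initial law. For $\beta=0$, the Riccati equation given there yields
$$u_t=-\sqrt q\,\tanh\big(\sqrt q\,(T-t)\big)(v_t-\mathbb Ev_0),$$
which gives the first row below. The other rows follow from Theorem 3.8 and hold for every isotropic equilibrium as $T\to\infty$.

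| $\beta$ | Distance between agents | Relative velocity | Cost $\mathcal E$ |
|---|---|---|---|
| $0$ | $T^{1/2}$ | $1$ | $T$ |
| $0.1$ | $T^{10/9}$ | $T^{1/9}$ | $T^{7/9}$ |
| $0.2$ | $T^{5/4}$ | $T^{1/4}$ | $T^{1/2}$ |
| $0.3$ | $T^{10/7}$ | $T^{3/7}$ | $T^{1/7}$ |

The distance exponent tends to $1$ as $\beta\downarrow0$, although it equals $1/2$ at $\beta=0$. By case (a) of Assumption 3.3, no choice of equilibrium removes this jump. The explicitly solvable case therefore does not represent the long-horizon behavior for any positive $\beta$. The table provides exact exponents against which solvers can be tested in the nonlinear regime.

## 5 Conclusion

In the Cucker-Smale game with noise, a decaying communication weight gives agents a reason to move apart, and no equilibrium flocks. Above $\beta=1/3$, the motion is asymptotically uncontrolled. Below it, we obtained a lower bound on the velocity variance for all equilibria, and exact dispersion and cost rates under Assumption 3.3.

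For $\beta_0<\beta\le1/3$, we have not proved the upper bound on the cost for non-isotropic equilibria or for $n=2$. Uniqueness of equilibria, the exact order of the spread at $\beta=1/3$, and the existence of a limiting rescaled profile for $\beta<1/3$ also remain open.

## References

[1] M. Bardi and P. Cardaliaguet. Convergence of some mean field games systems to aggregation and flocking models. *Nonlinear Anal.* 204 (2021), 112199.

[2] P. Cardaliaguet and C. Mendico. Ergodic behavior of control and mean field games problems depending on acceleration. arXiv:2007.02704.

[3] R. Carmona and F. Delarue. *Probabilistic Theory of Mean Field Games with Applications I*. Springer, 2018.

[4] R. Carmona and D. Lacker. A probabilistic weak formulation of mean field games and applications. *Ann. Appl. Probab.* 25 (2015), 1189–1231.

[5] F. Cucker and S. Smale. Emergent behavior in flocks. *IEEE Trans. Automat. Control* 52 (2007), 852–862.

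[6] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lecture Notes in Control and Inform. Sci. 69, Springer, 1985, 156–163.

[7] P. Grover, K. Bakshi and E. A. Theodorou. A mean-field game model for homogeneous flocking. arXiv:1803.05250.

[8] J. Han, R. Hu and J. Long. Learning high-dimensional McKean-Vlasov forward-backward stochastic differential equations with general distribution dependence. arXiv:2204.11924.

[9] J. Lehec. Representation formula for the entropy and functional inequalities. arXiv:1006.3028.

[10] M. Nourian, P. E. Caines and R. P. Malhamé. Mean field analysis of controlled Cucker-Smale type flocking: linear analysis and perturbation equations. *Proc. 18th IFAC World Congress*, 2011.

[11] S. Perrin, M. Laurière, J. Pérolat, M. Geist, R. Élie and O. Pietquin. Mean field games flock! The reinforcement learning way. arXiv:2105.07933.

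[12] F. Santambrogio and W. Shim. A Cucker-Smale inspired deterministic mean field game with velocity interactions. arXiv:2009.07519.
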